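# A Square-Root Law for the Dual Path Length in Constrained Online Convex Optimization With Applications to Data Center Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cao, Zhang and Poor bound the constraint violation of their virtual-queue algorithm by a quantity that grows like the square root of the primal path length $V_x$, but linearly in the path length $V_\lambda$ of the optimal multipliers. This paper asks whether that asymmetry is real. We show that it is real for their algorithm, even with two constraints and bounded multipliers. We then give an algorithm with the same order of dynamic regret whose violation grows only like $\sqrt{V_\lambda}$. It needs no Slater condition and no knowledge of the horizon, the variations or the multipliers. For affine constraints it uses three matrix–vector products per slot. The square root is optimal: every deterministic algorithm with this regret guarantee and boundedly many products per slot can be forced to incur violation $\Omega(\sqrt{V_\lambda})$ in Euclidean norm, although neither the constraints nor the primal optimum move. If the primal and constraint variations have a known bound, $V_\lambda$ can be removed altogether, at a logarithmic cost. The results are applied to the backlogs of a data center network.**

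***Index Terms*—Online convex optimization, virtual queues, Lagrange multipliers, dynamic regret, lower bounds, data centers.**

## I. Introduction

In online convex optimization (OCO), an agent commits to each action before it sees the corresponding loss [2]. Resource allocation problems add constraints that need only hold in the long run [3]. When both losses and constraints drift, the agent is judged by its cumulative constraint violation and by its regret against the optimum of each slot [4].

Cao, Zhang and Poor [1] adapted the virtual-queue method of Yu and Neely [5] to this setting. Their algorithm, which we call CZP, satisfies

$$\mathtt{Reg}=\mathcal O(1+V_f+V_g+V_x),\qquad \mathtt{Vio}_k=\mathcal O\Big(1+\widetilde V_g+V_\lambda+\sqrt{V_f+V_g+V_x}\Big).$$

Here $V_f,V_g,\widetilde V_g$ measure the variation of the data, while $V_x$ and $V_\lambda$ are the path lengths of the primal and dual optima. No power of the horizon $T$ appears.

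Later analyses avoid $V_\lambda$, but bring back the horizon. Liu *et al.* [6] obtain regret $\mathcal O(\sqrt{TV_x}+\widetilde V_g)$ and violation $\mathcal O(\sqrt T+\widetilde V_g)$, and constant violation under a strengthened Slater condition. Supantha and Sinha [7] obtain $\mathcal O(\sqrt{T(1+V_x)})$ for the regret and for a stricter notion of violation. Structured constraint variation is treated under Slater's condition in [8], and static benchmarks are treated without it in [9]. To our knowledge, the role of $V_\lambda$ has not been examined.

The question concerns algorithms that, like CZP, do not solve the constrained problem in each slot. An agent that does solve it can replay the last optimum, as in the greedy rule discussed in [10]. Telescoping then gives regret $V_f+\mathcal O(1)$ and violation $\widetilde V_g+\mathcal O(1)$. Virtual queues exist to avoid that computation. We therefore ask: *how much must the motion of the multipliers cost an algorithm that only exchanges prices and constraint values?*

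For bounded multipliers, this paper gives the following answer.

1. CZP can incur violation $\Omega(V_\lambda)$ while all other variations are at most one (Theorem 4).
2. A new algorithm keeps the regret bound of CZP and has violation $\mathcal O\big(\widetilde V_g+\sqrt{1+V_g+V_x+V_\lambda}\big)$ (Theorems 1 and 2).
3. No deterministic algorithm with this regret bound and a bounded number of matrix–vector products per slot improves on $\sqrt{V_\lambda}$ (Theorem 5).
4. Given a bound on $V_x+V_g$, the multipliers play no role (Theorem 3). Thus $\sqrt{V_\lambda}$ is the cost of not knowing how far the *primal* optimum moves.

Several ingredients are borrowed. Imposing one residual-weighted combination of the constraints is the aggregation principle of Ermoliev *et al.* [11]. The look-ahead form used here corresponds to predictive Blackwell approachability [12]. Lemma 1 is the standard inequality for optimistic gradient steps [13], [14]. Adding learners to adapt to an unknown scale follows [15], [16]. Theorem 5 uses a resisting oracle, as do the static lower bounds in [17], [18].

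Section II states the problem and the algorithm. Sections III and IV prove the upper and lower bounds. Section V treats data centers, and Section VI concludes.

## II. Problem Formulation and Online Algorithm

### A. Problem Formulation

All vector norms are Euclidean. In slot $t=0,1,\dots$ the agent plays $x_t\in\mathbb X\subset\mathbb R^n$. It then learns $f_t:\mathbb X\to\mathbb R$ and $g_t:\mathbb X\to\mathbb R^m$. The benchmark is

$$x_t^*\in\arg\min\{f_t(x):x\in\mathbb X,\ g_t(x)\preceq0\},\tag{1}$$

and the performance criteria are

$$\mathtt{Reg}(t)=\sum_{\tau<t}\big[f_\tau(x_\tau)-f_\tau(x_\tau^*)\big],\qquad \mathtt{Vio}(t)=\sum_{\tau<t}g_\tau(x_\tau).$$

We bound $\|[\mathtt{Vio}(t)]^+\|$, which dominates every component $\mathtt{Vio}_k(t)$. This is the quantity plotted in [1].

*Assumption 1:* The set $\mathbb X$ is convex and compact, and $\|x\|\le R$ on $\mathbb X$. The functions $f_t$ and $g_{t,k}$ are convex and continuous, with $|f_t|\le F$ and $\|g_t\|\le G$. Each $g_t$ is $\beta$-Lipschitz, where $\beta>0$.

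*Assumption 2:* Problem (1) is feasible and has a multiplier $\lambda_t^*\succeq0$, that is,

$$f_t(x_t^*)\le f_t(x)+\lambda_t^{*\mathsf T}g_t(x)\quad\text{for all }x\in\mathbb X.\tag{2}$$

Write $\|\phi\|_\infty=\max_{x\in\mathbb X}\|\phi(x)\|$. The variations of [1] are

$$V_x(t)=\sum_{\tau=0}^{t-1}\|x^*_{\tau+1}-x^*_\tau\|,\quad V_f(t)=\sum_{\tau=0}^{t-1}\|f_{\tau+1}-f_\tau\|_\infty,\quad V_\lambda(t)=\sum_{\tau=0}^{t-2}\|\lambda^*_{\tau+1}-\lambda^*_\tau\|,$$

$$V_g(t)=\sum_{\tau=1}^{t-1}\|g_\tau-g_{\tau-1}\|_\infty^2,\qquad \widetilde V_g(t)=\sum_{\tau=1}^{t-1}\|g_\tau-g_{\tau-1}\|_\infty .$$

We also set $\Lambda(t)=\max\{1,\max_{\tau<t}\|\lambda_\tau^*\|\}$. Our upper bounds hold for every selection of optima and multipliers.

CZP starts from $Q_0=0$ and $g_{-1}\equiv0$, and iterates

$$\begin{aligned}x_{t+1}&=\arg\min_{x\in\mathbb X}\big\{f_t(x)+(Q_t+g_{t-1}(x_t))^{\mathsf T}g_t(x)+\alpha\|x-x_t\|^2\big\},\\ Q_{t+1}&=\max\{-g_t(x_{t+1}),\,Q_t+g_t(x_{t+1})\},\end{aligned}\tag{3}$$

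where the maximum is entrywise. The following definition captures its computational economy.

*Definition 1:* Suppose $g_t(x)=Ax+d_t$. A *$q$-product algorithm* knows $\mathbb X$ and learns $f_t$ and $d_t$ after slot $t$. It accesses $A$ only through products $Av$ and $A^{\mathsf T}v$ with vectors of its choice, at most $q$ of them before each action. Its other computations are unrestricted.

CZP is a 2-product algorithm.

### B. An Algorithm With Truncated Prices and a Ledger

In (3), one vector is both the record of past violations and the price of the constraints. When it is large, a multiplier movement of size $\epsilon$ can add about $\epsilon\|Q_t\|$ to the Lyapunov function. This produces the linear term $V_\lambda$.

We separate the two roles. Prices come from queues with finite buffers. An untruncated queue $Z_t$, the *ledger*, records the violations and acts only through one scalar constraint.

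For $B\in(0,\infty]$, let $\Pi_B$ be the projection onto $\mathbb K_B=\{v\succeq0:\|v\|\le B\}$. It takes the positive part and rescales if necessary. For $i\ge1$, put

$$p_i=\frac1{i(i+1)},\qquad B_i=\frac{2^i}{p_i},\qquad\text{so that }\sum_ip_i=1 .$$

*Assumption 3:* The stepsize parameter satisfies $\alpha\ge2\beta^2$.

**Algorithm 1.** Choose $x_0\in\mathbb X$. Set $Z_0=Q_0^{(i)}=\gamma_{-1}=0$ and $\theta=1$. For $t=0,1,\dots$:

1. Form the look-ahead queues and the price:
$$\hat Z_t=[Z_t+\gamma_{t-1}]^+,\qquad \hat Q_t^{(i)}=\Pi_{B_i}\big(Q_t^{(i)}+\gamma_{t-1}\big),\qquad P_t=\sum_ip_i\hat Q_t^{(i)} .$$
2. Compute the action:
$$x_{t+1}=\arg\min\big\{\theta f_t(x)+P_t^{\mathsf T}g_t(x)+\alpha\|x-x_t\|^2:\ x\in\mathbb X,\ \hat Z_t^{\mathsf T}g_t(x)\le0\big\}.\tag{4}$$
3. Set $\gamma_t=g_t(x_{t+1})$, $Z_{t+1}=[Z_t+\gamma_t]^+$ and $Q^{(i)}_{t+1}=\Pi_{B_i}\big(Q^{(i)}_t+\gamma_t\big)$.

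Problem (4) is strongly convex, and $x_t^*$ is feasible for it. Every queue with $B_i\ge(t+1)G$ still coincides with the ledger, so only $\mathcal O(\log t)$ vectors are stored. For affine constraints, the products needed are $Ax_t$, $A^{\mathsf T}P_t$ and $A^{\mathsf T}\hat Z_t$. The weight $\theta$ differs from one only in Theorem 3 and Remark 3.

## III. Performance Analysis

Assumptions 1–3 are in force throughout this section. Define

$$r_\tau=f_\tau(x_{\tau+1})-f_\tau(x_\tau^*),\qquad S(t)=\sum_{\tau<t}\|\gamma_\tau-\gamma_{\tau-1}\|^2,$$

$$W(t)=4\alpha R\big(R+V_x(t)\big)+2V_g(t)+G^2 .$$

We will show that the scalar constraint keeps the ledger below $\sqrt{S(t)}$, and that the prices keep $S(t)$ small. The first lemma applies to both kinds of queue.

*Lemma 1:* Let $Q_0=0$, $\hat Q_\tau=\Pi_B(Q_\tau+\gamma_{\tau-1})$ and $Q_{\tau+1}=\Pi_B(Q_\tau+\gamma_\tau)$. For any $\mu_0,\dots,\mu_{t-1}\in\mathbb K_B$,

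$$\sum_{\tau<t}(\mu_\tau-\hat Q_\tau)^{\mathsf T}\gamma_\tau\le\sum_{\tau<t}\mu_\tau^{\mathsf T}(Q_{\tau+1}-Q_\tau)-\tfrac12\|Q_t\|^2+\tfrac12S(t).\tag{5}$$

*Proof:* See Appendix A. ∎

*Lemma 2:* For any prices $P_\tau\succeq0$ and positive weights in (4), we have $\|Z_t\|^2\le S(t)$ and

$$\|[\mathtt{Vio}(t)]^+\|\le G+\widetilde V_g(t)+\sqrt{S(t)} .\tag{6}$$

*Proof:* Apply (5) to the ledger, with $B=\infty$ and $\mu_\tau=0$. The left side is nonnegative by the constraint in (4), which gives the first claim. Next,

$$\mathtt{Vio}(t)=g_0(x_0)+\sum_{\tau=0}^{t-2}\gamma_\tau+\sum_{\tau=1}^{t-1}(g_\tau-g_{\tau-1})(x_\tau).$$

The middle sum is at most $Z_{t-1}$ entrywise, and (6) follows. ∎

*Lemma 3:* Let $P_\tau\succeq0$ be arbitrary, and let $\theta>0$ be constant on the slots $s,\dots,t-1$. Then

$$\theta\sum_{\tau=s}^{t-1}r_\tau+\sum_{\tau=s}^{t-1}P_\tau^{\mathsf T}\gamma_\tau+S(t)-S(s)\le W(t).\tag{7}$$

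Moreover, every action sequence satisfies

$$\mathtt{Reg}(t)\le\sum_{\tau<t}r_\tau+V_f(t)+2F.\tag{8}$$

*Proof:* See Appendix B. ∎

The regret bound of [1] therefore survives, up to constants.

*Theorem 1 (Regret):* For all $t\ge1$, Algorithm 1 satisfies

$$\mathtt{Reg}(t)\le V_f(t)+2V_g(t)+4\alpha RV_x(t)+4\alpha R^2+G^2+2F .$$

*Proof:* Apply (5) with $\mu_\tau=0$ to each price queue and average with the weights $p_i$. This gives $\sum_{\tau<t}P_\tau^{\mathsf T}\gamma_\tau\ge-S(t)/2$. By (7),

$$\sum_{\tau<t}r_\tau+\tfrac12S(t)\le W(t).\tag{9}$$

Now use (8). ∎

The multipliers enter only through the next lemma.

*Lemma 4:* Let $\Lambda=\Lambda(t)$ and $\ell=\max\{1,\lceil\log_2\Lambda\rceil\}$. Then

$$S(t)\le2W(t)+\ell(\ell+1)\,\Lambda\big(\Lambda+4V_\lambda(t)\big).\tag{10}$$

*Proof:* Since $\Lambda\le2^\ell\le2\Lambda$, the vectors $\mu_\tau=\lambda^*_\tau/p_\ell$ lie in $\mathbb K_{B_\ell}$. Write $Q=Q^{(\ell)}$. Summation by parts gives

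$$\begin{aligned}\sum_{\tau<t}\mu_\tau^{\mathsf T}(Q_{\tau+1}-Q_\tau)-\tfrac12\|Q_t\|^2&=\mu_{t-1}^{\mathsf T}Q_t-\tfrac12\|Q_t\|^2+\sum_{\tau=0}^{t-2}(\mu_\tau-\mu_{\tau+1})^{\mathsf T}Q_{\tau+1}\\&\le\frac{\Lambda^2}{2p_\ell^2}+\frac{B_\ell V_\lambda(t)}{p_\ell}.\end{aligned}$$

Use (5) with these $\mu_\tau$ for queue $\ell$, and with $\mu_\tau=0$ for all other price queues. Averaging with the weights $p_i$ yields

$$\sum_{\tau<t}(\lambda^*_\tau-P_\tau)^{\mathsf T}\gamma_\tau\le\frac{\Lambda^2}{2p_\ell}+B_\ell V_\lambda(t)+\tfrac12S(t).$$

By (2), $r_\tau\ge-\lambda_\tau^{*\mathsf T}\gamma_\tau$. Hence (7) shows that the left side is at least $S(t)-W(t)$. Rearranging and using $B_\ell\le2\Lambda/p_\ell$ gives (10). ∎

Lemmas 2 and 4 give the main upper bound.

*Theorem 2 (Constraint Violations):* For all $t\ge1$, with $\Lambda$ and $\ell$ as in Lemma 4, Algorithm 1 satisfies

$$\|[\mathtt{Vio}(t)]^+\|\le G+\widetilde V_g(t)+\sqrt{2W(t)+\ell(\ell+1)\,\Lambda\big(\Lambda+4V_\lambda(t)\big)} .$$

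If a bound $\Lambda$ is known, one price queue with buffer $\Lambda$ suffices. The same proof then gives $S(t)\le2W(t)+\Lambda^2+2\Lambda V_\lambda(t)$.

Knowing a bound on $W$ helps much more, because it makes prices unnecessary.

*Theorem 3 (Known Variation):* Suppose $\overline W\ge W(T)$ is given. Run Algorithm 1 with $P_t=0$ in phases $j=0,1,\dots$, without ever resetting the ledger. Phase $j$ uses $\theta=2^{-j}\overline W$, and ends as soon as $S$ has grown by at least $3\overline W$ during it. Then, for $1\le t\le T$,

$$\mathtt{Reg}(t)\le V_f(t)+2F+1,\qquad\|[\mathtt{Vio}(t)]^+\|\le G+\widetilde V_g(t)+\sqrt{7\,\overline W\log_2(4+4Ft)} .$$

These bounds hold even if no multipliers exist.

*Proof:* By (7), the sum of the $r_\tau$ over an initial part of phase $j$ is at most $2^j$. Over a completed phase $j$ it is at most $-2^{j+1}$. If $J$ phases are complete at time $t$, then

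$$-2Ft\le\sum_{\tau<t}r_\tau\le2^J-\sum_{j<J}2^{j+1}=2-2^J\le1 .$$

With (8), this proves the regret bound. It also gives $J+1\le\log_2(4+4Ft)$. One slot increases $S$ by at most $4G^2\le4\overline W$, so $S(t)\le7\overline W(J+1)$. Apply (6). ∎

*Remark 1:* Theorem 2 moves $V_\lambda$ under the square root, next to $V_x$, and removes $V_f$ from the violation bound of [1]. Since $\Lambda\le1+\|\lambda_0^*\|+V_\lambda$, it is never worse in order than that bound by more than the factor $\ell$. That factor disappears when $\Lambda$ is known.

*Remark 2:* By (9), $S(t)\le2W(t)+4Ft=\mathcal O(t)$. The violation is therefore always $\mathcal O(\widetilde V_g+\sqrt t)$, which is the Slater-free bound of [6]. With bounded multipliers and sublinear $V_g,V_x,V_\lambda$, Theorem 2 replaces $\sqrt t$ by $o(\sqrt t)$. The regret bounds of [6], [7] do not contain $V_f$, so they are not comparable with Theorem 1 in general.

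## IV. Lower Bounds

In this section the variations are evaluated at the horizon $T$, and the data of slot $T-1$ are repeated in slot $T$.

### A. The Linear Term Is Attained by CZP

*Theorem 4:* Let $\alpha>0$ and let $N\ge1$ be an integer. There is an instance with $\mathbb X=[0,1]$, linear losses, two linear constraints and $R=F=G=\beta=1$, such that

$$V_x=0,\qquad V_f,V_g,\widetilde V_g\le1,\qquad\Lambda\le6,\qquad V_\lambda\le4N+3,$$

and CZP started at $x_0=1$ has $\mathtt{Vio}_k(T)\ge N/32$ for $k=1,2$.

*Proof:* We swing the queue from side to side and let the multiplier lead each swing. For $s\in[0,N]$, put

$$\phi=\tfrac\pi4+\tfrac12\sin s,\quad v=(\cos\phi,\sin\phi),\quad v^\perp=(-\sin\phi,\cos\phi),\quad h=5+\tfrac18(s+\sin2s),$$

$$c(s)=hv,\qquad\lambda(s)=4v+(\cos s)\,v^\perp .$$

Both entries of $v$ exceed $1/4$, so $\lambda(s)\succeq0$. Also $h\ge5$ and $h'=\frac12\cos^2s-\frac18$. Hence

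$$(c-\lambda)^{\mathsf T}c'=(h-4)h'-\tfrac h2\cos^2s=-2\cos^2s-\tfrac{h-4}8\le-\tfrac18 .\tag{11}$$

For $s\in[-5,0)$, put $c(s)=(5+s)v(0)$ and $\lambda(s)=6v(0)$. Then $(c-\lambda)^{\mathsf T}c'\le-1/8$ there as well.

Let $1/\delta$ be a large integer. Set $s_t=-5+t\delta$, $T=(N+5)/\delta$, $a_{-1}=0$, and

$$a_t=c(s_{t+1})-c(s_t),\qquad g_t(x)=xa_t,\qquad f_t(x)=-x\,\lambda(s_t)^{\mathsf T}a_t .$$

Since $f_t+\lambda(s_t)^{\mathsf T}g_t\equiv0$, we may take $x_t^*=0$ and $\lambda_t^*=\lambda(s_t)$. The path $\lambda$ has one jump, of size $\sqrt5$, and speed below $4$ on $[0,N]$. Thus $V_\lambda\le4N+3$.

In the rest of the proof, implied constants may depend on $N$. We have $\|a_t\|=\mathcal O(\delta)$. Because $c'$ has bounded variation, $\sum_t\|a_{t+1}-a_t\|=\mathcal O(\delta)$ as well. The bounds on $F,G,\beta,V_f,V_g,\widetilde V_g$ therefore hold for small $\delta$.

We show by induction that $x_t=1$ and $Q_t=c(s_t)$. This holds at $t=0$. By (11), the linear part of the objective in (3) has slope

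$$\big(c(s_t)+a_{t-1}-\lambda(s_t)\big)^{\mathsf T}a_t\le-\delta/8+\mathcal O(\delta^2)<0,$$

so $x_{t+1}=1$. If $s_t<0$, then $a_t\succeq0$. Otherwise both entries of $Q_t$ exceed $5/4$. In either case the maximum in (3) equals $Q_t+a_t=c(s_{t+1})$.

Finally, $\mathtt{Vio}(T)=\sum_{t<T}a_t=c(N)$, whose entries are at least $h(N)/4\ge N/32$. ∎

On this instance, Algorithm 1 has violation $\mathcal O(\sqrt N)$.

### B. The Square Root Cannot Be Improved

Let $\mathcal I$ be the following class of instances. The set $\mathbb X$ is a unit ball of any dimension. The constraints $g_t(x)=Ax$ are fixed, with $\|A\|\le4$. The losses are convex and 1-Lipschitz, with $|f_t|\le1$.

*Theorem 5:* Let $\kappa\ge1$ and $q\ge1$. Consider a deterministic $q$-product algorithm, which may know $T$, that satisfies

$$\mathtt{Reg}(T)\le\kappa(1+V_f+V_x)\quad\text{on every instance in }\mathcal I.\tag{12}$$

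Put $\bar\Lambda=768\kappa q$. For every even $N\ge2$, there is an instance in $\mathcal I$ with horizon $T=N\lceil N^2\bar\Lambda^2\rceil$ such that

$$V_x=V_g=\widetilde V_g=0,\qquad V_f\le1,\qquad\Lambda\le\bar\Lambda,\qquad V_\lambda\le2\bar\Lambda N,$$

and

$$\|[\mathtt{Vio}(T)]^+\|\ge\frac{\sqrt N}{384\,q}.$$

The proof builds two matrices that agree with all the products. Under the first, only the origin is feasible. Under the second, a moving feasible point earns a profit, which (12) forces the algorithm to pursue.

*Proof:* Set

$$H=\lceil N^2\bar\Lambda^2\rceil,\qquad L=16qH,\qquad\rho=\sqrt{1-1/L},\qquad\sigma=\frac{\bar\Lambda}{\sqrt L}\le\frac1{3N}.$$

Divide the horizon into $N$ epochs of $H$ slots, and let $n=(2q+1)T+2N$. We take $A=\begin{bmatrix}C\\-C\end{bmatrix}$ with $C\in\mathbb R^{n\times n}$. Each product with $A$ or $A^{\mathsf T}$ is one product with $C$ or $C^{\mathsf T}$, and

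$$\|[\mathtt{Vio}(T)]^+\|=\|Cs\|,\qquad\text{where }s=\sum_{t<T}x_t .$$

*Step 1: The adversary.* Call a unit vector *fresh* if it is orthogonal to all query vectors, actions and fresh vectors that have appeared so far. The choice of $n$ leaves room for all the fresh vectors used below.

The adversary keeps a list of pairs $(e_i,h_i)$, initially empty. Suppose $C^{\mathsf T}v$ is requested and $v$ lies outside the span of the current $e_i$. The adversary then appends a pair. Its first member is the normalized component of $v$ orthogonal to that span, and its second member is fresh. Every query is answered with the matrix $I-\rho\sum_ie_ih_i^{\mathsf T}$ of the updated list.

After the first action of epoch $b\in\{1,\dots,N\}$, the adversary picks a fresh $u_b$. Throughout that epoch it uses

$$f_t(x)=\sigma\Big(-u_b^{\mathsf T}x+\Big[-\sum_{j<b}u_j^{\mathsf T}x\Big]^+\Big).\tag{13}$$

These losses are admissible because $\sigma(1+\sqrt N)\le1$. They satisfy $V_f\le3\sigma N\le1$.

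Let the final list have $k\le qT$ pairs, and put $U=[u_1,\dots,u_N]$. By construction:

- the $u_b$ and $h_i$ together are orthonormal;
- the $e_i$ are orthonormal;
- $h_i\perp e_j$ whenever $j\le i$.

An action in epoch $b$ is orthogonal to $u_j$ for all $j>b$. Hence (13) gives

$$\sum_{t<T}f_t(x_t)\ge-\sigma(U\mathbf 1)^{\mathsf T}s.\tag{14}$$

*Step 2: The first matrix.* Let $C_1=I-\rho\sum_{i\le k}e_ih_i^{\mathsf T}$. It reproduces every answer. Indeed, later $h_i$ are orthogonal to earlier queries, and later $e_i$ are orthogonal to earlier transposed queries. Since $\rho<1$, the matrix $C_1$ is invertible and $\|C_1\|\le2$. Thus $x_t^*=0$.

If $C_1^{\mathsf T}w=U\xi$, then $w=U\xi+\rho\sum_ih_i(e_i^{\mathsf T}w)$. Bessel's inequality gives $\|w\|^2\le\|\xi\|^2+\rho^2\|w\|^2$, that is,

$$\|w\|\le\sqrt L\,\|\xi\|.\tag{15}$$

Let $C_1^{\mathsf T}w_b=u_b$. In epoch $b$, the vector $\lambda_t^*=\sigma([w_b]^+,[-w_b]^+)$ satisfies (2), because $\lambda_t^{*\mathsf T}Ax=\sigma u_b^{\mathsf T}x$. By (15), its norm is at most $\bar\Lambda$. This instance therefore has all the stated variation bounds.

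Now apply (15) with $\xi=\mathbf 1$. By (14),

$$\sum_{t<T}f_t(x_t)\ge-\bar\Lambda\sqrt N\,\|C_1s\|.\tag{16}$$

*Step 3: Most directions remain unexplored.* Define $\Phi_0=U$ and

$$c_i=\Phi_{i-1}^{\mathsf T}e_i,\qquad\Phi_i=\Phi_{i-1}+(\rho^{-1}h_i-e_i)c_i^{\mathsf T},\qquad i=1,\dots,k .$$

Put $\Phi=\Phi_k$ and $Y=U+\rho^{-1}\sum_ih_ic_i^{\mathsf T}$. We have $e_j^{\mathsf T}\Phi_j=0$, and all later increments are orthogonal to $e_j$. Together with direct multiplication, this gives

$$\Phi^{\mathsf T}e_j=0\ \text{ for all }j,\qquad C_1Y=\Phi,\qquad U^{\mathsf T}Y=I.\tag{17}$$

Let $\Gamma_i=\Phi_i^{\mathsf T}\Phi_i$. Since $h_i$ is orthogonal to $e_i$ and to the range of $\Phi_{i-1}$,

$$\Gamma_0=I,\qquad\Gamma_i=\Gamma_{i-1}+(\rho^{-2}-1)c_ic_i^{\mathsf T}.$$

Consequently

$$Y^{\mathsf T}Y=I+\rho^{-2}\sum_ic_ic_i^{\mathsf T}=I+L(\Gamma_k-I).\tag{18}$$

The number $c_i^{\mathsf T}\Gamma_{i-1}^{-1}c_i$ is the squared length of the projection of $e_i$ onto the range of $\Phi_{i-1}$, so it is at most one. Hence $\det\Gamma_i\le\rho^{-2}\det\Gamma_{i-1}$, and

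$$\log_2\det\Gamma_k\le-k\log_2(1-1/L)\le2qT/L=N/8 .$$

As $\Gamma_k\succeq I$, at most $N/8$ of its eigenvalues exceed $2$. Let $E$ be the orthogonal projector onto the eigenspaces with eigenvalue at most $2$. Then $\operatorname{tr}(I-E)\le N/8$ and $\|\Phi E\|\le\sqrt2$.

*Step 4: The second matrix.* Let $M\in\mathbb R^{n\times N}$ have fresh columns, chosen after the last slot, and set

$$C_2=C_1(I-MM^{\mathsf T})-\Phi EM^{\mathsf T}.$$

Then $\|C_2\|\le\sqrt6$, so the corresponding $A$ has norm below $4$.

This matrix also reproduces every answer. A query $x$ has $M^{\mathsf T}x=0$, so $C_2x=C_1x$. A transposed query $v$ lies in the span of the $e_j$. Therefore $\Phi^{\mathsf T}v=0$ and $M^{\mathsf T}C_1^{\mathsf T}v=0$, which gives $C_2^{\mathsf T}v=C_1^{\mathsf T}v$. The algorithm thus plays the same actions under both matrices.

For a unit vector $\xi$ in the range of $E$, put $z=(Y+M)\xi/\sqrt{L+2}$. By (17) and (18),

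$$C_2z=0,\qquad\|z\|\le1,\qquad U^{\mathsf T}z=\xi/\sqrt{L+2}.\tag{19}$$

So $z$ and $-z$ are feasible under $C_2$.

*Step 5: The benchmark under $C_2$.* Group the epochs into pairs $(b,b+1)$ with $b$ odd. Call a pair *good* if its two diagonal entries of $I-E$ sum to at most $1/2$. By the trace bound, at least $N/4$ pairs are good.

Fix a good pair. Choose a unit vector $a$ supported on it with $\sum_{j<b}(Ea)_j=0$. This is possible because it is one linear condition on a plane. Goodness gives $\|Ea\|^2\ge1/2$. The vector $\xi=Ea/\|Ea\|$ satisfies $\xi^{\mathsf T}a=\|Ea\|\ge1/\sqrt2$, and hence $\max\{|\xi_b|,|\xi_{b+1}|\}\ge1/2$.

Evaluate (13) at $0$ and $\pm z$, using (19). The optimal values in epochs $b$ and $b+1$ are at most

$$-\frac{\sigma|\xi_b|}{\sqrt{L+2}}\qquad\text{and}\qquad-\frac{\sigma\,[\,|\xi_{b+1}|-|\xi_b|\,]^+}{\sqrt{L+2}},$$

respectively. The benchmark cost of the pair is therefore at most

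$$-\frac{H\sigma}{2\sqrt{L+2}}\le-\frac{H\bar\Lambda}{3L}=-16\kappa .$$

All other optimal values are nonpositive, so the total benchmark cost is at most $-4\kappa N$.

Take $x_t^*$ constant within each epoch. Then $V_x\le2(N-1)$, and (12) bounds the regret under $C_2$ by $2\kappa N$. Thus $\sum_{t<T}f_t(x_t)\le-2\kappa N$. Comparing with (16) gives

$$\|C_1s\|\ge\frac{2\kappa\sqrt N}{\bar\Lambda}=\frac{\sqrt N}{384\,q}.\qquad∎$$

*Remark 3:* For fixed $q$, the lower bound is $\Omega(\sqrt{V_\lambda/\kappa})$. Algorithm 1 matches it in both parameters. For $\kappa\ge146$, take $\alpha=32$ and $\theta=146/\kappa$, which amounts to scaling the losses and multipliers by $\theta$. Then (8) and (9) give (12). If $\Lambda=\mathcal O(\kappa)$, Theorem 2 gives violation $\mathcal O(\sqrt{1+V_x+V_\lambda/\kappa})$ on $\mathcal I$.

*Remark 4:* The horizon in Theorem 5 is polynomial in $N$. An agent told that $V_x=0$ can use Theorem 3 on the same instance and incur violation $\mathcal O(\sqrt{\log N})$, for fixed $\kappa$ and $q$. The lower bound is thus a cost of adaptivity.

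## V. Data Center Resource Allocation

In the network model of [1], [4], the vector $x$ collects transmission and processing rates, and $\mathbb X=\{x:0\preceq x\preceq\bar x\}$. The costs are $f_t(x)=\sum_ic_{t,i}x_i^2$ with $c_{t,i}>0$. The constraints are $g_t(x)=Cx+d_t$, where $C$ is the incidence matrix and $d_t$ is the demand. The physical backlogs obey $w_{t+1}=[w_t+g_t(x_t)]^+$.

Update (4) has a closed form up to one scalar. For $\nu\ge0$, put

$$x_i(\nu)=\left[\frac{2\alpha x_{t,i}-\big(C^{\mathsf T}(P_t+\nu\hat Z_t)\big)_i}{2(c_{t,i}+\alpha)}\right]_0^{\bar x_i},$$

where the brackets denote clipping. The function $\nu\mapsto\hat Z_t^{\mathsf T}g_t(x(\nu))$ is continuous, nonincreasing and piecewise linear, with at most $2n$ breakpoints. For large $\nu$ it equals $\min_{x\in\mathbb X}\hat Z_t^{\mathsf T}g_t(x)\le0$. By the optimality conditions, $x_{t+1}=x(\nu)$ at the smallest $\nu\ge0$ where this function is nonpositive. Unlike CZP, the algorithm needs network-wide scalar sums, both to find $\nu$ and to compute queue norms.

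Because $C$ is fixed, the term $\widetilde V_g$ also disappears.

*Corollary 1:* Suppose Assumptions 1–3 hold and $g_t(x)=Cx+d_t$. Then Algorithm 1 satisfies

$$\|[\mathtt{Vio}(t)]^+\|\le2G+\sqrt{S(t)},\qquad w_{t,k}\le w_{0,k}+2G+\sqrt{S(t)}\quad\text{for all }k,$$

where $S(t)$ obeys (10).

*Proof:* For $0\le s\le t$,

$$\sum_{\tau=s}^{t-1}g_\tau(x_\tau)=\sum_{\tau=s}^{t-1}\gamma_\tau+C(x_s-x_t)\preceq Z_t+C(x_s-x_t),$$

and $\|C(x_s-x_t)\|\le2G$. Taking $s=0$ and using Lemma 2 gives the first bound. Unrolling the backlog recursion gives $w_{t,k}\le w_{0,k}+\max_{s\le t}\sum_{\tau=s}^{t-1}g_{\tau,k}(x_\tau)$, which yields the second. ∎

Suppose the multipliers are bounded and all variations are $\mathcal O(t^\delta)$. The guarantee of [1] is then $\mathcal O(t^\delta)$ for both regret and violation. Algorithm 1 keeps that regret, while its violation and physical backlogs are $\mathcal O(t^{\delta/2})$.

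## VI. Conclusion

The linear dependence on the dual path length in [1] is a property of that algorithm. Separating the price from the record of violations reduces it to a square root, with no loss in the order of the regret. For bounded multipliers, this is optimal among deterministic algorithms with a bounded number of products per slot.

The lower bound of Theorem 5 uses the Euclidean norm and a growing number of constraints. We have not determined the optimal rate for randomized algorithms or for a single component of the violation, nor the optimal dependence on $\Lambda$.

## Appendix A: Proof of Lemma 1

Write $Q,\hat Q,Q',\mu$ for $Q_\tau,\hat Q_\tau,Q_{\tau+1},\mu_\tau$. The variational inequalities of the two projections give

$$\gamma_\tau^{\mathsf T}(\mu-Q')\le(Q'-Q)^{\mathsf T}(\mu-Q')=\tfrac12\big(\|\mu-Q\|^2-\|\mu-Q'\|^2-\|Q'-Q\|^2\big),$$

$$\gamma_{\tau-1}^{\mathsf T}(Q'-\hat Q)\le(\hat Q-Q)^{\mathsf T}(Q'-\hat Q)\le\tfrac12\big(\|Q'-Q\|^2-\|Q'-\hat Q\|^2\big).$$

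In addition,

$$(\gamma_\tau-\gamma_{\tau-1})^{\mathsf T}(Q'-\hat Q)\le\tfrac12\|\gamma_\tau-\gamma_{\tau-1}\|^2+\tfrac12\|Q'-\hat Q\|^2 .$$

Adding the three inequalities yields

$$(\mu-\hat Q)^{\mathsf T}\gamma_\tau\le\mu^{\mathsf T}(Q'-Q)+\tfrac12\big(\|Q\|^2-\|Q'\|^2\big)+\tfrac12\|\gamma_\tau-\gamma_{\tau-1}\|^2 .$$

Summing over $\tau<t$ proves (5).

## Appendix B: Proof of Lemma 3

The argument follows Lemmas 3 and 4 of [1], but retains the squared step lengths. The objective of (4) is $2\alpha$-strongly convex, $x_\tau^*$ is feasible for (4), and $P_\tau^{\mathsf T}g_\tau(x_\tau^*)\le0$. Hence

$$\theta r_\tau+P_\tau^{\mathsf T}\gamma_\tau+\alpha\|x_{\tau+1}-x_\tau\|^2\le\alpha\big(\|x_\tau-x_\tau^*\|^2-\|x_{\tau+1}-x_\tau^*\|^2\big).$$

We have $\|x_\tau-x_\tau^*\|^2-\|x_\tau-x_{\tau-1}^*\|^2\le4R\|x_\tau^*-x_{\tau-1}^*\|$. The right sides therefore sum over $s\le\tau<t$ to at most $4\alpha R(R+V_x(t))$.

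For $\tau\ge1$, Assumptions 1 and 3 give

$$\|\gamma_\tau-\gamma_{\tau-1}\|^2\le\alpha\|x_{\tau+1}-x_\tau\|^2+2\|g_\tau-g_{\tau-1}\|_\infty^2 .$$

For $\tau=0$, the left side is at most $G^2$. Combining these bounds proves (7). Finally, (8) follows from

$$\sum_{\tau<t}\big[f_\tau(x_\tau)-f_\tau(x_{\tau+1})\big]=f_0(x_0)-f_t(x_t)+\sum_{\tau<t}(f_{\tau+1}-f_\tau)(x_{\tau+1})\le2F+V_f(t).$$
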